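\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Lin}{\operatorname{Lin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\rms}[1]{\|#1\|_{\mathrm{rms}}}

\title{Beating the Linear Approximation of the Matrix Inverse:\\
Why ReLU Networks of Quadratic Width and Fixed Depth Can't,\\ and Which Networks Can}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ji, Wu and Xi showed that a ReLU network with $2n^2$ hidden units reproduces the linear approximation of the $n\times n$ matrix inverse near a nonsingular matrix. For $n=2$, their trained networks of width $8n^2$ were about ten times more accurate than this. We prove that such a gain disappears in high dimension. On the spectral ball $\|A-I\|\le r$, the best affine map has worst-case error $r^2/(1-r^2)$. Improving on this by any fixed amount with $L$ hidden ReLU layers requires width $\Omega(n^{2+1/(2L)}/\log^{1/L}n)$, whatever the weights. The exponent is optimal in a larger class of piecewise affine models. For one hidden layer the bound is $n^{5/2}/\log n$, whereas $O(n^{2.372})$ smooth units suffice. For the mean squared error on a box, which is the setting of Ji, Wu and Xi, one hidden ReLU layer needs width $n^{25/12}$, up to factors logarithmic in the radius of the box and the Lipschitz constant of the network.
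\end{abstract}

\section{Introduction}

Neural networks are attractive for numerical linear algebra because a network with few layers can be evaluated in few parallel steps. For matrix inversion, \citet{ji} showed that standard architectures fail near singular matrices. They also gave a positive result: on a small box around a nonsingular matrix, one hidden layer of $2n^2$ ReLU units computes the first-order Taylor polynomial of the inverse. Their main experiments use one or two hidden layers of width $8n^2$. For $n=2$, these networks have about a tenth of the error of the Taylor polynomial.

Other work on the size of inversion networks has produced upper bounds. \citet{kprs} emulate the Neumann series on a spectral ball with deep ReLU networks. \citet{romera} reduce the size with Strassen's algorithm, and leave the size of the smallest network as an open problem. The depth of both constructions grows with $n$.

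The usual lower-bound methods stop at width $n^2$ for this problem. Counting affine pieces along a line gives width $\Omega(\varepsilon^{-1/(2L)})$ for error $\varepsilon$ and $L$ hidden layers \citep{yarotsky,ss}. This separates ReLU from smooth activations as $\varepsilon\to0$ \citep{liu}, but it does not grow with $n$. Another method flattens the low-rank Hermite coefficients of a shallow network into matrices \citep[see, e.g.,][]{bruna}. The first nonlinear term of the inverse, however, is a matrix product, whose flattenings have rank at most $n^2$. Moreover, a bound $n^{2+\Omega(1)}$ valid for all activations would prove that the exponent $\omega$ of matrix multiplication exceeds $2$ (Theorem~\ref{thm:smooth}).

We therefore ask a question specific to ReLU: \emph{how wide must a ReLU network be before it inverts well-conditioned matrices any better than an affine map?} We obtain three results.

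\begin{itemize}
\item In the worst case over a spectral ball, $L$ hidden layers give no asymptotic improvement below width $n^{2+1/(2L)}/\log^{1/L}n$. At width $O(n^2)$, any improvement needs depth $\Omega(\log n)$ (Theorem~\ref{thm:point}, Corollary~\ref{cor:point}).
\item In mean square over a box, one hidden layer gives no asymptotic improvement below width $n^{25/12}$, up to logarithmic factors (Theorem~\ref{thm:box}). The underlying bound for Gaussian inputs allows arbitrary weights (Theorem~\ref{thm:gauss}).
\item The exponent $2+1/(2L)$ is attained in the class of models that our proof covers (Theorem~\ref{thm:match}). For $L=1$, smooth activations need polynomially fewer units than ReLU at a fixed accuracy (Theorem~\ref{thm:smooth}).
\end{itemize}

To our knowledge, these are the first superquadratic lower bounds for improving on the linear approximation of the inverse.

\section{ReLU Networks and Their Generalization}

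Let $H=\R^{n\times n}$, with the Frobenius inner product and norm $\|\cdot\|_F$. This is the $L_2$ norm of \citet{ji}. For matrices, $\|\cdot\|$ is the spectral norm, and for higher tensors it is the Euclidean norm. For a random matrix $Y$, put $\rms{Y}=(\E\|Y\|_F^2)^{1/2}$. Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line.

For $0<r<1$, the worst-case error of a model $F:H\to H$ is
\[
\err_r(F)=\sup_{\|A-I\|\le r}\|A^{-1}-F(A)\|.
\]
A model $F$ for matrices near another nonsingular center $A_0$ gives a model $A\mapsto F(A_0A)A_0$ of the same size for matrices near $I$.

\subsection{ReLU Networks}

A ReLU network with $L$ hidden layers and width $W$ has at most $W$ units in each hidden layer, followed by an affine output layer. Its weights are arbitrary real numbers. When $L=1$ we allow an additional affine term for free.

\begin{definition}
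A \emph{shallow network of width $W\ge1$} is a map
\begin{equation}\label{eq:shallow}
f(X)=f_0(X)+\sum_{i=1}^W V_i\,\ReLU(\ip{w_i}{X}-b_i),
\end{equation}
where $f_0:H\to H$ is affine, $V_i,w_i\in H$ and $b_i\in\R$.
\end{definition}

\subsection{Piecewise Affine Models}

Our worst-case bound uses only the following property of a deep network.

\begin{definition}
A map $F:H\to H$ is an \emph{$(L,W)$-model} if it can be evaluated as follows. In each of $L$ rounds, we learn which of $W$ affine functions are positive at the input. These functions may depend on the answers from earlier rounds. We then apply to the input an affine map that may depend on all the answers. A \emph{cell} is the set of inputs that give the same answers.
\end{definition}

A ReLU network with $L$ hidden layers and width $W$ is an $(L,W)$-model, because a layer's preactivations are affine once the earlier activation pattern is known. This remains true with skip connections, leaky ReLU units and threshold units.

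Each cell is defined by $LW$ affine inequalities, so it is convex. On $\R^k$ with $k\le W$, a round produces at most $\sum_{i\le k}\binom Wi\le(eW/k)^k$ patterns, by the standard count for hyperplane arrangements. Hence
\begin{equation}\label{eq:count}
\text{a subspace of dimension at most $k\le W$ meets at most $(eW/k)^{kL}$ cells.}
\end{equation}

\section{Why can't: Lower Bounds on the Width}

Theorems are proved in this section, and the longer proofs of lemmas are in Appendix~\ref{app}. We treat three kinds of error.
\begin{itemize}
\item Subsection~\ref{sec:point} treats the worst-case error at every depth.
\item Subsection~\ref{sec:gauss} treats shallow networks on Gaussian inputs.
\item Subsection~\ref{sec:box} deduces a bound for the mean squared error on a box.
\end{itemize}

\subsection{Pointwise Approximation}\label{sec:point}

We will find a two-dimensional disc that crosses almost the whole spectral ball and lies in a single cell. Restricting a network to a set on which its units do not switch is a known strategy, used for example by \citet{srv} for the maximum function. Here the disc exists because low-rank matrices have Frobenius norm $O(1)$ in a ball whose Frobenius radius is $r\sqrt n$.

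First, some cell contains a Euclidean ball of small codimension.

\begin{lemma}\label{lem:ball}
Let $0<\delta\le1$, $2\le j\le n^2$ and $W\ge j+2$. For every $(L,W)$-model there are $X_0\in H$ with $\|X_0\|\le\delta$ and a subspace $E\subset H$ of codimension less than $j$, such that one cell contains $\{X_0+Y:Y\in E,\ \|Y\|_F\le\rho\}$, where
\[
\rho=\frac{\delta}{64\sqrt n}\Big(\frac{eW}{j}\Big)^{-L(1+2/j)}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:ball}. Since a cell has few facets, it extends much farther than $\rho$ in some nearly low-rank directions. For $z=a+ib$, write $[z]=\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$.

\begin{lemma}\label{lem:disc}
In the situation of Lemma~\ref{lem:ball}, there are $U\in\R^{n\times2}$ with orthonormal columns and a real-linear map $Z:\mathbb C\to H$ such that
\[
\|Z(z)-U[z]U^T\|\le \frac{C\sqrt j}{n}|z|\quad\text{for all }z,
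\]
and the cell contains $X_0+Z(z)$ whenever $|z|\le\lambda:=\rho n/(C\log(LW))$.
\end{lemma}

The proof is in Appendix~\ref{app:disc}. On this disc, inversion is close to a scalar function whose best approximation is classical \citep[see][]{rivlin}.

\begin{lemma}\label{lem:scalar}
If $0<s<1$ and $g:\mathbb C\to\mathbb C$ is real-affine, then
$\max_{|z|=s}|(1-z)^{-1}-g(z)|\ge s^2/(1-s^2)$.
\end{lemma}

\begin{proof}
On the circle $|\zeta|=1$, consider
\[
k(\zeta)=\frac{(1-s^2)\bar\zeta^2}{(1-s\bar\zeta)^2}=(1-s^2)\sum_{l\ge0}(l+1)s^l\bar\zeta^{\,l+2}.
\]
The mean of $|k|$ is $1$. The mean of $k(\zeta)g(s\zeta)$ is $0$, since $g$ is a combination of $1,z,\bar z$. The mean of $k(\zeta)/(1-s\zeta)$ is $(1-s^2)\sum_l(l+1)s^{2l+2}=s^2/(1-s^2)$.
\end{proof}

\begin{theorem}\label{thm:point}
\textbf{(Pointwise Approximation)} For all $0<r<1$ and $\eta>0$ there is $\gamma>0$ with the following property. Let $n\ge1/\gamma$, $W\ge n^2$ and $2^{-n}\le\varepsilon\le r^2/(1-r^2)-\eta$. If an $(L,W)$-model $F$ has $\err_r(F)\le\varepsilon$, then
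\[
W\ge\gamma\,n^2\left(\frac{\sqrt{n/\varepsilon}}{\log(LW)}\right)^{1/L}.
\]
\end{theorem}

A narrower model can be padded to width $n^2$, so the theorem covers it too.

\begin{proof}
The map $f(X)=F(I-X)$ is also an $(L,W)$-model. Fix $\delta>0$, small in terms of $r$ and $\eta$, and apply Lemmas~\ref{lem:ball} and~\ref{lem:disc} to $f$ with $j=\lfloor\delta^2n^2\rfloor$. Put $X(z)=X_0+Z(z)$. For an absolute constant $C_1$ and all $|z|\le1$,
\[
\|X(z)-U[z]U^T\|\le C_1\delta .
\]
Let $s=r-C_1\delta$. Then $\|X(z)\|\le r$ for $|z|\le s$, and $f(X(z))$ is real-affine for $|z|\le\lambda$.

We first show that $\lambda<s$. The complex unit vector $y=U(1,-i)^T/\sqrt2$ satisfies $U[z]U^Ty=zy$. By the resolvent identity,
\[
\Big|y^*(I-X(z))^{-1}y-\frac1{1-z}\Big|\le\frac{C_1\delta}{(1-r)^2}\qquad(|z|\le s).
\]
If $\lambda\ge s$, Lemma~\ref{lem:scalar} applies to $g(z)=y^*f(X(z))y$ and gives
\[
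\varepsilon\ge\frac{s^2}{1-s^2}-\frac{C_1\delta}{(1-r)^2}.
\]
For small $\delta$ this contradicts the assumption on $\varepsilon$.

Next we bound $\lambda$ in terms of $\varepsilon$. We have $f(X(\lambda))+f(X(-\lambda))-2f(X_0)=0$, and all three inputs have norm at most $r$. Put $B=(I-X_0)^{-1}$ and $Y=BZ(\lambda)$. It follows that
\[
D:=(I-X(\lambda))^{-1}+(I-X(-\lambda))^{-1}-2B=2Y^2(I-Y^2)^{-1}B
\]
has norm at most $4\varepsilon$. Since $\|Y-\lambda UU^T\|\le C\delta\lambda$, for small $\delta$ we have $\|Y^2\|\ge\lambda^2/2$, $\|I-Y^2\|\le3$ and $\|B^{-1}\|\le2$. Therefore
\[
\lambda^2\le\|2Y^2\|=\|DB^{-1}(I-Y^2)\|\le24\varepsilon .
\]

Let $P=(eW/j)^L$. Substituting the values of $\lambda$ and $\rho$ gives
\[
P^{1+2/j}\ge P_0:=\frac{\delta\sqrt{n/\varepsilon}}{C\log(LW)}.
\]
For large $n$ we have $P_0\le2^n$ and $j\ge2n$. So either $P\ge P_0$ or $P^{2/j}\le2$. In both cases $P\ge P_0/2$. Taking $L$th roots proves the theorem.
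\end{proof}

The affine map of Lemma~\ref{lem:poly} below has error $r^2/(1-r^2)$ and needs width only $2n^2$. This determines the limiting error exactly.

\begin{corollary}\label{cor:point}
Fix $0<r<1$.
\begin{enumerate}
\item Fix $L$, and let $2n^2\le W=o(n^{2+1/(2L)}/\log^{1/L}n)$. The infimum of $\err_r$ over ReLU networks with $L$ hidden layers and width $W$ tends to $r^2/(1-r^2)$ as $n\to\infty$.
\item For fixed $\eta>0$, ReLU networks of width $O(n^2)$ with $\err_r\le r^2/(1-r^2)-\eta$ have depth $\Omega(\log n)$.
\end{enumerate}
\end{corollary}

\subsection{Expectation over Gaussian Inputs}\label{sec:gauss}

A single bad disc does not affect an expected error, so we now need a different argument. Let $\Lambda_1,\Lambda_2:H\to H$ be linear maps that do not increase the Frobenius norm. Define
\[
\mathcal M:H\otimes H\to H,\quad \mathcal M(X\otimes Y)=(\Lambda_1X)(\Lambda_2Y),\qquad q(X)=\mathcal M(X\otimes X).
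\]
Matrix multiplication contracts one pair of indices, so $\mathcal M$ has operator norm at most $\sqrt n$. On symmetric tensors of high order and low rank, it satisfies a much better bound.

\begin{lemma}\label{lem:sym}
Let $k\ge2$, and let $\zeta$ lie in the span of $w_1^{\otimes k},\dots,w_W^{\otimes k}$, where $w_i\in H$. If $\mathcal M$ acts on the first two factors, then
\[
\|(\mathcal M\otimes I)\zeta\|^2\le\Big(4+\frac{18\,n\log W}{k^2}\Big)\|\zeta\|^2 .
\]
\end{lemma}

The proof, in Appendix~\ref{app:sym}, uses an entropy inequality of \citet{lw}. To apply the lemma, we express the quadratic part of a network through its Hermite components of high degree. This is possible because a ReLU unit has only one kink.

\begin{theorem}\label{thm:gauss}
\textbf{(Gaussian Expectation)} Let $n\ge2$, let $G$ have independent standard Gaussian entries, and put $Q=q(G)-\E q(G)$. Every shallow network $f$ of width $W$ satisfies
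\[
\big(\E\ip{f(G)}{Q}\big)^2\le C\,\Delta\,n^3\,\rms{f(G)}^2,
\qquad\text{where }\ \Delta=\frac{W\log^{1/4}n}{n^{25/12}}.
\]
\end{theorem}

\begin{proof}
For $\|V\|_F=1$, the quadratic form $\ip{V}{q(G)}$ has variance at most $2\|\mathcal M^*V\|^2\le2n$. Hence every orthogonal projection $\Pi'$ on $H$ satisfies
\begin{equation}\label{eq:flat}
\rms{\Pi'Q}^2\le2n\operatorname{rank}\Pi'.
\end{equation}
In particular $\rms Q^2\le2n^3$. By Cauchy--Schwarz we may thus assume that $n$ is large and $W\le n^3$. We may also assume that $\rms{f(G)}=1$ and that $\|w_i\|_F=1$ in \eqref{eq:shallow}. Put $\nu=\sqrt{n\log n}$.

\emph{Step 1: Hermite components.} Let $\varphi$ be the standard Gaussian density, and let $h_j=\mathrm{He}_j/\sqrt{j!}$ be the orthonormal Hermite polynomials. For a standard Gaussian $g$ and $d\ge2$, two integrations by parts give
\[
\E[\ReLU(g-b)h_d(g)]=\varphi(b)h_{d-2}(b)/\sqrt{d(d-1)}.
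\]
Also $\E[h_d(\ip wG)h_d(\ip{w'}G)]=\ip{w}{w'}^d$ for unit $w,w'$. Let $e_d$ be the rms norm of the degree-$d$ Hermite component of $f(G)$. Then $\sum_de_d^2=1$, and for $d\ge2$ the tensor
\[
T_d=\sum_i\varphi(b_i)h_{d-2}(b_i)\,V_i\otimes w_i^{\otimes d}
\]
has norm $\sqrt{d(d-1)}\,e_d$.

For an orthogonal projection $\Pi$ on $H$ and a function $h:\R\to\R$, define
\[
S_\Pi(h)=\sum_i\varphi(b_i)h(b_i)\ip{V_i}{\Pi q(w_i)}.
\]
Since $\E[Q\mid\ip{w_i}G=g]=(g^2-1)q(w_i)$ and $Q$ is orthogonal to affine functions,
\begin{equation}\label{eq:S1}
S_\Pi(1)=\E\ip{f(G)}{\Pi Q}.
\end{equation}

Let $d\ge2$ be even and put $k=d/2+1$. Regard $T_d$ as a matrix by separating its last $k$ factors from the other $k-1$. Its singular value decomposition $\sum_as_a\,\xi_a\otimes\zeta_a$ has at most $W$ terms, and each $\zeta_a$ lies in the span of the $w_i^{\otimes k}$. The linear functional $\xi\otimes\zeta\mapsto\ip{\xi}{(\Pi\mathcal M\otimes I)\zeta}$ sends $T_d$ to $S_\Pi(h_{d-2})$. By Lemma~\ref{lem:sym} and $\sum_as_a\le\sqrt W\|T_d\|$,
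\begin{equation}\label{eq:Sh}
|S_\Pi(h_{d-2})|\le C\sqrt W\,(d+\nu)\,e_d .
\end{equation}

\emph{Step 2: cosines.} For $t>0$ put $a_j(t)=t^je^{-t^2/2}/\sqrt{j!}$. The Hermite generating function gives $\cos(tb)=\sum_{j\text{ even}}(-1)^{j/2}a_j(t)h_j(b)$ for every $b$. So \eqref{eq:Sh} yields
\begin{equation}\label{eq:cos}
|S_\Pi(\cos(t\,\cdot))|\le C\sqrt W\,u(t),\qquad u(t):=\sum_{j\ge0}a_j(t)(j+2+\nu)e_{j+2}.
\end{equation}
The function $u$ does not depend on $\Pi$.

Let $\tau\ge1$, and let $t,t'$ be independent and uniform on $[\tau,2\tau]$. The product $a_j(t)a_j(t')$ is $e^{-(t-t')^2/2}$ times the probability that a Poisson variable of mean $tt'\le4\tau^2$ equals $j$. By Cauchy--Schwarz,
\begin{equation}\label{eq:avg}
(\E u(t))^2\le\E\sum_ja_j(t)a_j(t')(j+2+\nu)^2
\le C(\tau^2+\nu)^2\,\E e^{-(t-t')^2/2}\le\frac{C(\tau^2+\nu)^2}{\tau}.
\end{equation}

\emph{Step 3: a periodic function that misses most kinks.} Let $0<\beta\le1$. Let $\psi$ be the density of a sum of four independent uniform variables on $[-\beta/4,\beta/4]$, taken with respect to the uniform probability measure on $\R/2\pi\mathbb Z$. It vanishes outside $[-\beta,\beta]+2\pi\mathbb Z$, and
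\[
\psi(x)=1+2\sum_{l\ge1}\psi_l\cos(lx),\qquad
\psi_l=\Big(\frac{\sin(l\beta/4)}{l\beta/4}\Big)^4\le C\min\{1,(l\beta)^{-4}\}.
\]
Apply \eqref{eq:avg} with $l\tau$ in place of $\tau$ and sum over $l$. This shows that some $t\in[\tau,2\tau]$ satisfies
\begin{equation}\label{eq:t}
\sum_{l\ge1}\psi_lu(lt)\le C\sum_{l\ge1}\psi_l\big((l\tau)^{3/2}+\nu(l\tau)^{-1/2}\big)
\le C\big(\beta^{-5/2}\tau^{3/2}+\nu(\beta\tau)^{-1/2}\big).
\end{equation}
Fix this $t$. For a phase $\theta$, put
\[
\chi(b)=\tfrac12\big(\psi(\theta+tb)+\psi(\theta-tb)\big)=1+2\sum_{l\ge1}\psi_l\cos(l\theta)\cos(ltb).
\]
For uniform $\theta$, each $\chi(b_i)$ is nonzero with probability at most $2\beta/\pi$. Fix $\theta$ so that $\chi(b_i)\ne0$ for at most $\beta W$ indices $i$. Let $\Pi$ project onto the orthogonal complement of the corresponding $V_i$. Then every term of $S_\Pi(\chi)$ vanishes, and so
\[
S_\Pi(1)=-2\sum_{l\ge1}\psi_l\cos(l\theta)\,S_\Pi(\cos(lt\,\cdot)).
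\]

We bound $\E\ip{f(G)}{\Pi Q}$ by this identity together with \eqref{eq:S1}, \eqref{eq:cos} and \eqref{eq:t}. We bound $\E\ip{f(G)}{(I-\Pi)Q}$ by \eqref{eq:flat}. The result is
\[
\big(\E\ip{f(G)}{Q}\big)^2\le CW\Big(\frac{\tau^3}{\beta^5}+\frac{n\log n}{\beta\tau}+n\beta\Big).
\]
Take $\beta=n^{-1/12}\log^{1/4}n$ and $\tau=\beta^{-2}\log n$. All three terms in parentheses then equal $n\beta$, and $Wn\beta=\Delta n^3$.
\end{proof}

For example, take $\Lambda_1=\Lambda_2=I$. Then $Q=G^2-I$ and $\rms Q^2=n^3+n$, so every shallow network $f$ satisfies
\[
\E\|G^2-f(G)\|_F^2\ge(1-C\Delta)\,\E\|G^2-I\|_F^2 .
\]
When $\Delta\to0$, the network squares a Gaussian matrix no better than a constant does.

\subsection{Expectation over a Box}\label{sec:box}

We now return to the training regions of \citet{ji}. The next lemma passes from Gaussian to uniform entries. Its proof is in Appendix~\ref{app:transfer}. Lipschitz constants are taken on all of $H$, in the Frobenius norm.

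\begin{lemma}\label{lem:transfer}
For every $\alpha>0$ there is $\gamma>0$ with the following property. Let $n\ge1/\gamma$, $K\ge1$ and $\|B\|\le1$, and let $X$ be uniform on $[-1,1]^{n\times n}$. Suppose that a $K$-Lipschitz shallow network $f$ of width $W$ satisfies
\[
\rms{f(X)}\le n^{3/2}\qquad\text{and}\qquad\E\ip{f(X)}{BXBXB}\ge\alpha n^3.
\]
Then $W\ge\gamma n^{25/12}/\log^{9/4}(Kn)$.
\end{lemma}

Write $\Lin(A)=A_0^{-1}-A_0^{-1}(A-A_0)A_0^{-1}$ for the linear approximation at $A_0$.

\begin{theorem}\label{thm:box}
\textbf{(Box Expectation)} For all $\kappa\ge1$ and $0<\eta<1$ there is $\gamma>0$ with the following property. Let $n\ge1/\gamma$, $K\ge1$ and $0<c\le1/(2n)$. Let $A_0$ have all its singular values in $[1,\kappa]$, and let $A$ be uniform on $A_0+[-c,c]^{n\times n}$. If a $K$-Lipschitz shallow network $F$ of width $W$ satisfies
\[
\E\|A^{-1}-F(A)\|_F^2\le(1-\eta)\,\E\|A^{-1}-\Lin(A)\|_F^2,
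\]
then
\[
W\ge\frac{\gamma\,n^{25/12}}{\log^{9/4}(K/c)}.
\]
\end{theorem}

The restriction on $c$ is natural, since the box of radius $1/n$ around $I$ contains a singular matrix.

\begin{proof}
Write $A=A_0-cX$ and $B=A_0^{-1}$, and put
\[
D=c^{-2}(A^{-1}-\Lin(A)),\qquad f(X)=c^{-2}(F(A)-\Lin(A)).
\]
Then $f$ is a shallow network of width $W$ with Lipschitz constant at most $2K/c$. We have $\|cBX\|\le1/2$ and
\[
D=BXBXB+c(BX)^3(I-cBX)^{-1}B .
\]
Matrices with independent centered entries in $[-1,1]$ satisfy $\E\|X\|^6\le Cn^3$ \citep[Section~4.4]{vershynin}. Therefore
\[
\rms{BXBXB}\le Cn^{3/2},\qquad\rms{D-BXBXB}\le Ccn^2\le Cn.
\]

For a lower bound, consider $(XBX)_{il}=\sum_{j,k}B_{jk}X_{ij}X_{kl}$. Each term with $j\ne l$ and $k\ne i$ is orthogonal to all the other terms. So this entry has second moment at least $(\|B\|_F^2-2)/9$, and
\[
\rms{BXBXB}^2\ge\kappa^{-4}n^2(n\kappa^{-2}-2)/9 .
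\]
Hence $\rms D$ is of order $n^{3/2}$, with constants depending on $\kappa$.

The hypothesis says that $\rms{D-f(X)}^2\le(1-\eta)\rms D^2$. It implies $\rms{f(X)}\le2\rms D$ and $2\E\ip{f(X)}D\ge\eta\rms D^2$. Replacing $D$ by $BXBXB$ changes this inner product by $O(n^{5/2})$. Thus Lemma~\ref{lem:transfer} applies to $f/C$, with $\alpha$ depending only on $\kappa$ and $\eta$. Finally, $\log(2Kn/c)\le2\log(K/c)$.
\end{proof}

In particular, at width $8n^2$ and with $K/c\le\exp(n^{1/30})$, a shallow network removes only a vanishing fraction of the mean squared error of $\Lin$, however it is trained.

\section{Where can: Models That Beat the Linear Approximation}

\subsection{Smooth Activations}

We start from the classical best approximations of $1/(1-z)$ on a disc \citep[see][]{rivlin}.

\begin{lemma}\label{lem:poly}
With $X=I-A$, let
\[
p_1(A)=I+\frac{X}{1-r^2},\qquad p_2(A)=I+X+\frac{X^2}{1-r^2}.
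\]
Then $\err_r(p_d)\le r^{d+1}/(1-r^2)$ for $d=1,2$. For $n\ge2$, no affine map has error below $r^2/(1-r^2)$.
\end{lemma}

\begin{proof}
We have $A^{-1}-p_d(A)=g_d(X)$, where
\[
g_d(z)=\frac{z^d(z-r^2)}{(1-z)(1-r^2)}.
\]
On $|z|=r$ we have $|z-r^2|=r|1-z|$, so $|g_d(z)|=r^{d+1}/(1-r^2)$. Von Neumann's inequality gives $\|g_d(X)\|\le\max_{|z|=r}|g_d(z)|$ for $\|X\|\le r$. For the last claim, apply Lemma~\ref{lem:scalar} on the matrices $X=U[z]U^T$, as in the proof of Theorem~\ref{thm:point}.
\end{proof}

Since $t=\ReLU(t)-\ReLU(-t)$, the architecture of \citet{ji} with $2n^2$ units computes $p_1$. To compute $p_2$ we use fast matrix multiplication, as \citet{romera} do for deep networks.

\begin{theorem}\label{thm:smooth}
Let the activation $\sigma$ be twice continuously differentiable near a point $t_0$ with $\sigma''(t_0)\ne0$. For every $\eta>0$, a network with one hidden layer of $n^{\omega+o(1)}$ $\sigma$-units has $\err_r\le r^3/(1-r^2)+\eta$.
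\end{theorem}

\begin{proof}
Matrix multiplication has real tensor rank $R=n^{\omega+o(1)}$. So $p_2$ is a constant plus a linear combination, with matrix coefficients, of $R+n^2$ products of two affine functions. Each product is a difference of two squares. Each square is approximated by two units, because
\[
v^2=\lim_{h\to0}\frac{\sigma(t_0+hv)+\sigma(t_0-hv)-2\sigma(t_0)}{h^2\sigma''(t_0)}
\]
uniformly on bounded sets. Thus $4(R+n^2)$ units suffice.
\end{proof}

It is known that $\omega<2.372$ \citep{alman}, and a recent preprint gives $\omega\le9/4$ \citep{openai}. The exponent is the same over $\R$ and $\mathbb C$. For a concrete comparison, take $r=1/2$, where the two errors in Lemma~\ref{lem:poly} are $1/3$ and $1/6$. To reach error $1/4$ with one hidden layer, $O(n^{2.372})$ tanh or GELU units suffice, whereas $\Omega(n^{5/2}/\log n)$ ReLU units are necessary.

\subsection{Piecewise Affine Models of Optimal Width}

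For fixed $L$, Theorem~\ref{thm:point} is sharp in both $n$ and $\varepsilon$, up to logarithmic factors.

\begin{theorem}\label{thm:match}
Let $n\ge2$, $L\ge1$, $0<r<1$ and $0<\varepsilon\le1$. There is an $(L,W)$-model with $\err_r\le\varepsilon$ and
\[
W\le C_r\,n^2\big(\sqrt{n/\varepsilon}\,\log n\big)^{1/L},
\]
where $C_r$ depends only on $r$.
\end{theorem}

\begin{proof}
Let $\delta^2=\varepsilon(1-r)^3/(4n)$. The points $\pm n^{-1/2}((1+\delta)^i-1)$, $i\ge0$, divide $[-2,2]$ into $N=O(\delta^{-1}\log n)$ intervals. An interval containing $t$ has length at most $\delta(|t|+n^{-1/2})$. With $\lceil N^{1/L}\rceil$ tests per entry and per round, $L$ rounds locate every entry of $X=I-A$ in one of these intervals.

If $X$ and $X'$ have norm at most $r$ and lie in the same cell, then
\[
\|X-X'\|_F\le\delta(\|X\|_F+\sqrt n)\le2\delta\sqrt n .
\]
On each cell that meets the ball, fix such an $X'$ and output the linear approximation of $(I-X)^{-1}$ at $X'$. The error is at most $\|X-X'\|^2/(1-r)^3\le\varepsilon$.
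\end{proof}

The same grid gives an upper bound for actual ReLU networks. For any $0<\delta\le1$, the piecewise linear interpolant of $t^2$ on it uses $O(\delta^{-1}\log n)$ units and has error at most $\delta^2(t^2+1/n)$. Use it in $X_{ij}X_{jk}=((X_{ij}+X_{jk})^2-(X_{ij}-X_{jk})^2)/4$. The rows and columns of $X$ have length at most $1$, so each entry of $X^2$ has error $O(\delta^2)$, and the spectral error is $O(n\delta^2)$. Hence one hidden ReLU layer of width $O(n^{7/2}\log n)$ approximates $p_2$ to any fixed accuracy.

\section{Discussion and Conclusions}

\subsection{Limitations}

The matching upper bound is for $(L,W)$-models, which may choose an unrelated affine map on every cell. For ReLU networks with one hidden layer, we only locate the worst-case threshold between $n^{5/2}$ and $n^{7/2}$, up to logarithms. The worst-case results also use the spectral norm, whereas \citet{ji} use entrywise norms.

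The mean-square results concern one hidden layer, and we do not claim that $25/12$ is optimal. On a box, the bound depends logarithmically on the Lipschitz constant. All our lower bounds are asymptotic in $n$, so they are consistent with the gains observed for $n=2$.

\subsection{Conclusions and future work}

Far from singular matrices, the width $2n^2$ of \citet{ji} already achieves the limiting worst-case error of every fixed-depth ReLU network of quadratic width. Any further gain needs a polynomial increase in width, a growing depth, or another kind of activation. It remains to find the exact thresholds for ReLU networks, and to decide whether a second hidden layer of quadratic width helps in mean square.

\appendix
\section{Supplementary proofs}\label{app}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

We begin with a slicing fact of a kind familiar in discrepancy theory \citep[see, e.g.,][]{rothvoss}. Let $\mathcal K\ni0$ be a symmetric convex set. Suppose that it contains no centered closed ball of radius $\rho$ in any subspace of codimension less than $j$. If $Y$ has independent $N(0,v^2)$ coordinates, then
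\begin{equation}\label{eq:slice}
\Pr(Y\in\mathcal K)\le(\rho/v)^j .
\end{equation}
Indeed, some point of norm at most $\rho$ lies outside $\mathcal K$. By separation and symmetry, $\mathcal K$ lies in a slab $|\ip{a}{\cdot}|\le\rho$, where $a$ is a unit vector. This slab has probability at most $\rho/v$. The Gaussian measure of the sections of $\mathcal K$ parallel to $a^\perp$ is an even function of their height. By the Pr\'ekopa--Leindler inequality it is log-concave, so it is largest for $\mathcal K\cap a^\perp$. Induction on $j$ inside $a^\perp$ proves \eqref{eq:slice}.

Now put $k=j+2$, $s=\delta/(4\sqrt n)$ and $R=(eW/j)^{kL}$, so that $\rho=s/(16R^{1/j})$. Let $G_1,\dots,G_k$ be independent matrices with independent $N(0,s^2)$ entries, and write $G(t)=\sum_it_iG_i$. For unit $t$ we have $\E\|G(t)\|\le2s\sqrt n$ \citep[Section~7.3]{vershynin}. Hence $\|G(t)\|\le\delta$ with probability at least $1/2$.

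Draw $t,t'$ independently and uniformly from the unit sphere of $\R^k$. Let $\mathcal E$ be the event that $G(t)$ and $G(t')$ lie in the same cell and both have norm at most $\delta$. By \eqref{eq:count}, the span of the $G_i$ meets at most $R$ cells. Conditioning on the $G_i$ and using Cauchy--Schwarz, and then Jensen's inequality, we get
\[
\Pr(\mathcal E)\ge\frac1R\,\E\big[\Pr(\|G(t)\|\le\delta\mid G_1,\dots,G_k)^2\big]\ge\frac1{4R}.
\]

Put $X=G((t+t')/2)$ and $Y=G((t-t')/2)$. The vectors $t+t'$ and $t-t'$ are orthogonal, so $X$ and $Y$ are independent given $t,t'$. The entries of $Y$ then have standard deviation $s\sin(\theta/2)$, where $\theta$ is the angle between $t$ and $t'$. Let $\mathcal K_X$ be the set of $Y'$ such that both $X\pm Y'$ lie in the cell of $X$. It is symmetric and convex. On $\mathcal E$, convexity gives $\|X\|\le\delta$ and $Y\in\mathcal K_X$.

Suppose that the lemma fails. Then \eqref{eq:slice} applies to $\mathcal K_X$ whenever $\|X\|\le\delta$. The density of $\theta$ is proportional to $\sin^j\theta$, and $\int_0^\pi\sin^j\theta\,d\theta\ge\pi/(j+1)$. Therefore
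\[
\Pr(\mathcal E)\le\Big(\frac\rho s\Big)^j\,
\frac{\int_0^\pi(2\cos(\theta/2))^j\,d\theta}{\int_0^\pi\sin^j\theta\,d\theta}
\le\frac{j+1}{8^jR}<\frac1{4R},
\]
which is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:disc}}\label{app:disc}

Let $h=\lfloor n/2\rfloor$, and let $\epsilon_1,\dots,\epsilon_{2h}$ be independent uniform signs. The first column of $U$ has entries $\epsilon_i/\sqrt h$ for $i\le h$. The second has entries $\epsilon_i/\sqrt h$ for $h<i\le2h$. All other entries are zero. Let $Z_1$ be $UU^T$ with its diagonal removed, so that $\|Z_1-UU^T\|=1/h$. Let $Z_2=U\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)U^T$.

For $\|V\|_F=1$ and $l=1,2$, the variable $\ip V{Z_l}$ has the form $\sum_{i<k}c_{ik}\epsilon_i\epsilon_k$ with $\sum c_{ik}^2\le2/h^2$. Bonami's inequality \citep[Theorem~9.21]{odonnell} gives
\begin{equation}\label{eq:bonami}
\big(\E|\ip V{Z_l}|^p\big)^{1/p}\le(p-1)\sqrt2/h\qquad(p\ge2).
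\end{equation}
Let $\Pi$ be the orthogonal projection onto $E$. Summing the case $p=2$ over an orthonormal basis of $E^\perp$ gives $\E\|Z_l-\Pi Z_l\|_F^2\le2j/h^2$.

Let $N_1,\dots,N_{LW}$ be the normals of the inequalities that define the cell. When $\Pi N_i\ne0$, put $V_i=\Pi N_i/\|\Pi N_i\|_F$. By \eqref{eq:bonami} with $p=2+\log(LW)$, we have $\E\max_i|\ip{V_i}{Z_l}|\le C\log(LW)/n$. By Markov's inequality, we can fix the signs so that, for both $l$,
\[
\|Z_l-\Pi Z_l\|_F\le\frac{C\sqrt j}{n},\qquad\max_i|\ip{V_i}{Z_l}|\le\frac{C\log(LW)}{n}.
\]

Define $Z(z)=\Pi(\operatorname{Re}(z)Z_1+\operatorname{Im}(z)Z_2)$. The first bound gives the required estimate on $Z(z)-U[z]U^T$. The second gives $|\ip{V_i}{Z(z)}|\le\rho$ for $|z|\le\lambda$. Since $Z(z)\in E$, the number $\ip{N_i}{X_0+Z(z)}$ then lies between the two numbers $\ip{N_i}{X_0\pm\rho V_i}$. Both points $X_0\pm\rho V_i$ are in the cell, so $X_0+Z(z)$ satisfies the $i$th inequality. If $\Pi N_i=0$, it does so because $X_0$ does. \qed

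\subsection{Proof of Lemma~\ref{lem:sym}}\label{app:sym}

A \emph{state} is a positive semidefinite operator $\varrho$ of trace one on a finite-dimensional complex space. Its entropy is $-\operatorname{tr}\varrho\log\varrho$. For a state on a product of three spaces $\mathsf{A},\mathsf B,\mathsf E$, put
\[
I(\mathsf A;\mathsf B\mid\mathsf E)=S(\mathsf{AE})+S(\mathsf{BE})-S(\mathsf{ABE})-S(\mathsf E),
\]
where $S$ is the entropy of the indicated marginal. A state on $\mathsf{AB}$ is \emph{separable} if it is a mixture of product states. A \emph{one-way test} is an operator $T=\sum_uR_u\otimes R'_u$ on $\mathsf{AB}$, where the sum is finite, $R_u\succeq0$, $\sum_uR_u\preceq I$ and $0\preceq R'_u\preceq I$.

We use Theorem~2 of \citet{lw}, which strengthens a result of \citet{bcy}. Restricted to measurements with two outcomes, it states that
\begin{equation}\label{eq:lw}
I(\mathsf A;\mathsf B\mid\mathsf E)\ge
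\inf_{\varrho'\text{ separable}}\ \sup_{T\text{ one-way test}}
\mathrm{kl}\big(\operatorname{tr}T\varrho_{\mathsf{AB}},\ \operatorname{tr}T\varrho'\big),
\end{equation}
where $\mathrm{kl}(p,p')=p\log\frac p{p'}+(1-p)\log\frac{1-p}{1-p'}$. The use of such inequalities for symmetric states goes back to \citet{bcy}. The test below adapts the measurement in the proof of Proposition~4 of \citet{lw}.

\emph{Small conditional information.} Assume $\|\zeta\|=1$, and regard $\zeta\zeta^*$ as a state on $k$ copies of $\mathbb C^{n\times n}$. By symmetry, any $j$ copies have the same entropy $S_j$. We have $S_0=S_k=0$. Each marginal has rank at most $W$, so $S_j\le\log W$.

For $1\le j<k$, the number $2S_j-S_{j-1}-S_{j+1}$ equals $I(\mathsf A;\mathsf B\mid\mathsf E)$, where $\mathsf A,\mathsf B$ are the first two copies and $\mathsf E$ consists of $j-1$ other copies. Let $I_*$ be the least of these numbers. The sequence $S_j-I_*j(k-j)/2$ is concave and vanishes at both ends, so it is nonnegative. At $j=\lfloor k/2\rfloor$ we have $j(k-j)\ge2k^2/9$, and thus
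\[
I_*\le\frac{9\log W}{k^2}.
\]

\emph{The test.} Each copy is the tensor product of a row space and a column space. Let $\Phi$ be the projection onto $n^{-1/2}\sum_ie_i\otimes e_i$ in the column space of $\mathsf A$ and the row space of $\mathsf B$, tensored with the identity on the other two factors. With $\Lambda=\Lambda_1\otimes\Lambda_2$, we have $\mathcal M^*\mathcal M=n\Lambda^*\Phi\Lambda$.

For a uniform unit vector $u\in\mathbb C^n$,
\[
n\,\E[uu^*]=I,\qquad
n\,\E[I\otimes uu^*\otimes\bar u\bar u^*\otimes I]=\frac{I+n\Phi}{n+1}.
\]
By Carath\'eodory's theorem, these identities also hold for some finitely supported distribution $(\pi_u)$. Take $R_u=n\pi_u\Lambda_1^*(I\otimes uu^*)\Lambda_1$ and $R'_u=\Lambda_2^*(\bar u\bar u^*\otimes I)\Lambda_2$. This shows that
\[
T=\frac{\Lambda^*\Lambda+\mathcal M^*\mathcal M}{n+1}
\]
is a one-way test.

Since $\|\mathcal M(X\otimes Y)\|_F\le\|X\|_F\|Y\|_F$ for complex matrices, every separable $\varrho'$ has $p':=\operatorname{tr}T\varrho'\le2/(n+1)$. Let $p=\operatorname{tr}T\varrho_{\mathsf{AB}}$. The inequalities $x\log x\ge2x-e$ and $x\log x\ge x-1$ give
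\[
\mathrm{kl}(p,p')\ge(2p-ep')+(p'-p)\ge p-\frac4{n+1}.
\]
By \eqref{eq:lw}, $p\le I_*+4/(n+1)$. Therefore
\[
\|(\mathcal M\otimes I)\zeta\|^2\le(n+1)p\le4+\frac{18\,n\log W}{k^2},
\]
as claimed. \qed

\subsection{Proof of Lemma~\ref{lem:transfer}}\label{app:transfer}

We may assume that $\log(Kn)\le n^{0.95}$, since otherwise the claim follows from $W\ge1$.

\emph{Removing the squares.} Let $a,b$ range over matrix positions, and write $q(Y)=BYBYB=\sum_{a,b}Y_aY_bq_{ab}$. For $a=(i,j)$ and $b=(k,l)$ we have $q_{ab}=B_{jk}Be_ie_l^TB$. Hence $\sum_{a,b}\|q_{ab}\|_F^2\le n^3$. Let $q^\circ(Y)$ be the sum of the terms with $a\ne b$. The other terms sum to $B\,(Y_{ij}^2B_{ji})_{ij}\,B$, so
\begin{equation}\label{eq:diag}
\rms{q(Y)-q^\circ(Y)}\le\sqrt{3n}\qquad\text{whenever }\max_a\E Y_a^4\le3 .
\end{equation}
In particular, $\E\ip{f(X)}{q^\circ(X)}\ge\alpha n^3-Cn^2$.

\emph{A Gaussian inside the uniform distribution.} Fix $\delta>0$, small in terms of $\alpha$. Put $R=4\sqrt{\log(Kn)}$ and $s=\delta/R$. Let $\Theta$ be uniform on the cube, and let $G$ be an independent standard Gaussian matrix. Realize $X$ as $\Theta+sG$ with each entry reduced modulo $2$ into $[-1,1)$. Then $X$ is uniform and independent of $G$. Call a position $a$ \emph{inner} if $|\Theta_a|<1-\delta$. No reduction occurs at an inner position unless $|G_a|>R$.

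Let $\mu(t)=\max\{(1-\delta)^2-t^2,0\}/2$ on $[-1,1]$, extended with period $2$. Put $Y_a=\mu(\Theta_a)G_a$. Since $\mu(\Theta_a)=\mu(X_a-sG_a)$, Gaussian integration by parts gives
\[
\E[Y_a\mid X]=s\tilde X_a,\qquad\text{where }\tilde X_a=\E[\Theta_a\mathbf 1_{a\text{ inner}}\mid X_a].
\]
The pairs $(X_a,\tilde X_a)$ are independent, and both coordinates are centered and bounded by $1$. For large $n$,
\[
\E(X_a-\tilde X_a)^2\le\delta+\delta^2+4\Pr(|G_a|>R)\le3\delta .
\]
The variables $X_aX_b-\tilde X_a\tilde X_b$, for distinct unordered pairs with $a\ne b$, are orthogonal and have second moments at most $C\delta$. Thus $\rms{q^\circ(X)-q^\circ(\tilde X)}\le C\sqrt\delta\,n^{3/2}$. Given $X$, the $Y_a$ are independent. For small $\delta$ and large $n$, it follows that
\begin{equation}\label{eq:corr}
\E\ip{f(X)}{q^\circ(Y)}=s^2\,\E\ip{f(X)}{q^\circ(\tilde X)}\ge\alpha s^2n^3/2 .
\end{equation}

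\emph{Applying the Gaussian bound.} Define $X'$ in the same way as $X$, but without reduction at inner positions. Then $|X_a-X'_a|\le(2+|G_a|)\mathbf 1_{|G_a|>R}$, so
\[
\rms{f(X)-f(X')}\le CKn\,e^{-R^2/8}\le C .
\]
Put $Q=q(Y)-\E[q(Y)\mid\Theta]$. Since $\E[q^\circ(Y)\mid\Theta]=0$, the bound \eqref{eq:diag} gives $\rms{Q-q^\circ(Y)}\le\sqrt{3n}$. Also $\rms{q^\circ(Y)}\le Cn^{3/2}$. Our initial assumption gives $n^2=o(s^2n^3)$, so \eqref{eq:corr} implies
\[
\E\ip{f(X')}{Q}\ge\alpha s^2n^3/4 .
\]

Now condition on $\Theta$ and on the entries of $G$ at positions that are not inner. Then $f(X')$ is a shallow network of width $W$ in the remaining Gaussian entries. Moreover $q(Y)=(\Lambda_1G)(\Lambda_2G)$, where $\Lambda_1G=BYB$ and $\Lambda_2G=YB$. These linear maps do not increase the Frobenius norm, and they depend only on the inner entries. We may therefore fill the other positions with fresh Gaussians that neither function uses, and apply Theorem~\ref{thm:gauss}. Averaging over the conditioning gives
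\[
\alpha s^2n^3/4\le C\sqrt\Delta\,n^{3/2}\,\rms{f(X')}\le C\sqrt\Delta\,n^3 .
\]
Hence $\Delta\ge\alpha^2\delta^4/(C\log^2(Kn))$. Since $\Delta=W\log^{1/4}n/n^{25/12}$, the lemma follows. \qed

\end{document}
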